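# Lossless Semidefinite Reduction of Infinitely Many Barrier Constraints: Finite-Order Contact of Corank One Suffices, Corank Two Can Fail

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safety filters based on control barrier functions (CBFs) face infinitely many constraints when the safe set is described by a continuum of inequalities, as with backup CBFs. Sampling and tightening these constraints requires strict feasibility and discards safe inputs on the boundary. This paper shows when both can be avoided. Suppose the data are smooth, the states range over a compact set, and the index set is a compact interval or a closed manifold. Suppose also that each active index is a zero of finite order whose Hessian has corank at most one. Then, for any two decay rates, one finite semidefinite constraint, smooth in the state, is implied by the infinite CBF condition at the lower rate and implies it at the higher rate. For analytic data on an interval, an explicit formula gives such a constraint and reproduces exactly the inputs allowed by an optimal-decay CBF. Linear constraints cannot do this in general, and at corank two no semidefinite reduction need exist. Finally, we treat analytic backup CBFs with a compact implicit safe set and no backup trajectory confined to the constraint boundary. Without strict feasibility, we obtain finite, always feasible filters that keep the whole set invariant: a Hölder continuous minimum-norm filter and a Lipschitz interpolating filter.

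## I. Introduction

Control barrier functions (CBFs) [2] turn set invariance into inequalities on the input, which a safety filter enforces by convex optimization. In backup CBFs [3], [4], there is one inequality for each instant of a predicted trajectory. The program that carries the safety guarantee is then semi-infinite, while the program given to a solver must be finite.

Cohen, Ong, Mestres, and Ames [1] recently developed CBF theory for this setting. They characterized invariance and proved that an optimal-decay filter [5] is continuous and safe when it is strictly feasible. They also found a finite collection of constraints that implies the infinite one [1, Prop. 5]. That collection is obtained by sampling the index and tightening each sample by a positive margin. It therefore rejects inputs that move the state along the boundary, and it needs strict feasibility. As explained in Sec. V, strict feasibility fails as soon as a backup trajectory grazes a constraint of relative degree two or more.

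Other treatments of backup CBFs sample the horizon before smoothing [6] or solving in closed form [7], or analyze the semi-infinite program itself [8]. In optimization, local reduction methods follow nondegenerate minimizers and give implicit constraints valid near one point [9]. Singularity theory has been used to describe semi-infinite feasible sets locally [10]. Polynomial interpolation leads to semidefinite programs (SDPs), with an additive error [11]. SDP filters also arise when the safe set is given by a matrix inequality from the outset [12].

These results leave three questions. Can finitely many constraints imply the infinite collection without an additive margin? Which class of convex programs does this require? Can a backup filter be finite, regular, and safe on its entire implicit safe set without strict feasibility?

Our approach is to *divide* the constraints by the barrier before approximating them. The error is then a multiple of the barrier, so it changes only the decay rate. This gives a finite SDP for smooth data with finite-order contact of corank at most one (Theorem 1), and an explicit one for analytic data on an interval (Theorem 2). We next show that linear constraints do not suffice, that the matrix blocks must grow with the order of contact, and that corank two can rule out every SDP (Theorem 3). We then answer the third question for analytic backup CBFs under the compactness and non-confinement conditions of Assumption 2 (Theorem 4).

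## II. Background and Problem Formulation

Consider the control affine system
$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathcal U, \tag{1}$$
where $\mathcal U\subset\mathbb R^m$ is a compact polytope with nonempty interior. Given a compact index set $\mathcal T$, let
$$\mathcal S=\{x\mid h(\tau,x)\ge0\ \ \forall\tau\in\mathcal T\},\qquad \mathrm{Act}(x)=\{\tau\in\mathcal T\mid h(\tau,x)=0\}.$$
Fix a compact set $\mathcal X\subset\mathbb R^n$ and an extended class $\mathcal K$ function $\alpha$. All data are smooth, meaning $C^\infty$ on a neighborhood of their domain. Write
$$s(\tau,x,u)=\frac{\partial h}{\partial x}(\tau,x)\big(f(x)+g(x)u\big),\qquad y(\tau,x)=\alpha(h(\tau,x)).$$
The inputs satisfying the CBF condition at decay rate $\omega\ge0$ form the set
$$\mathcal V_\omega(x)=\{u\in\mathcal U\mid s(\tau,x,u)+\omega y(\tau,x)\ge0\ \ \forall\tau\in\mathcal T\}. \tag{2}$$
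The optimal-decay filter of [1] minimizes $\|u-k_{\rm d}(x)\|^2+\mu(\omega-\theta_{\rm d})^2$ over $\omega\ge0$ and $u\in\mathcal V_\omega(x)$. Here $k_{\rm d}$ is a continuous nominal controller and $\mu>0$.

A *semidefinite constraint* describes a set
$$\mathcal Q=\{u\in\mathcal U\mid \exists z:\ L(u,z)\in K\}, \tag{3}$$
where $z$ is finite-dimensional, $L$ is affine, and $K$ is a finite product of positive semidefinite cones, called blocks. Blocks of order one give linear constraints, and blocks of order two give second-order cone constraints.

We cannot ask that $\mathcal Q=\mathcal V_\omega(x)$. For example, if $\dot x=u$, $\alpha$ is the identity, and $h$ is affine in $x$, then
$$\mathcal V_\omega(x)=\mathcal U\cap\omega(\mathcal S-x), \tag{4}$$
which need not be semialgebraic. The decay rate is a design parameter, however, and we allow it to change by a prescribed amount.

**Definition 1 (Lossless reduction).** Let $0<\omega_1<\omega_2$. A *lossless reduction* is a family $\mathcal Q(x)$ of the form (3), with $K$ fixed and the coefficients of $L$ smooth in $x$, such that
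$$\mathcal V_{\omega_1}(x)\subseteq\mathcal Q(x)\subseteq\mathcal V_{\omega_2}(x)\qquad\forall x\in\mathcal S\cap\mathcal X. \tag{5}$$

Such a reduction changes neither the safe set nor the condition imposed at an active index. Our goals are:

1. Conditions under which lossless reductions exist, with no feasibility assumption;
2. An explicit reduction of the optimal-decay filter;
3. Obstructions to lossless reduction;
4. Finite and regular backup filters on the whole implicit safe set.

We use four standard facts.

**(F1) Malgrange preparation and division** [13, Ch. IV]. Let $\psi(t,x)$ be smooth, with $\psi(\cdot,x_0)$ having a zero of finite order $r$ at $t=0$. Near $(0,x_0)$ we have $\psi=EP$, where $E$ is smooth, $E(0,x_0)=1$, and $P$ is a polynomial of degree $r$ in $t$ with smooth coefficients. Every smooth function near that point equals $qP+R$, where $q$ is smooth and $R$ is a polynomial in $t$ of degree less than $r$ with smooth coefficients.

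**(F2) Morse lemma with parameters** [14, App. C.6]. Suppose $y(\cdot,\xi_0)$ has a critical point with positive definite Hessian. Then there are local coordinates $\zeta$, depending smoothly on $\xi$, in which $y=\|\zeta\|^2+\psi(\xi)$.

**(F3) Matrix Markov–Lukács theorem** [15]. A symmetric $p\times p$ matrix polynomial of degree at most $D$ is positive semidefinite on $[a,b]$ if and only if it equals $\Sigma_0+(t-a)(b-t)\Sigma_1$ for even $D$, or $(t-a)\Sigma_0+(b-t)\Sigma_1$ for odd $D$. Here the $\Sigma_i$ are sums of matrix squares $A(t)^\top A(t)$, and each term has degree at most $D$. This is a semidefinite constraint on the coefficients, consisting of linear equations and two blocks of order at most $p(\lfloor D/2\rfloor+1)$.

**(F4) Projections.** If $a$ and $b$ are the projections of $z$ onto two closed convex sets at Hausdorff distance $d$, then $\|a-b\|^2\le(\|z-a\|+\|z-b\|)d$. Indeed, the optimality condition for $a$ gives $\langle z-a,b-a\rangle\le\|z-a\|d$, and we add the symmetric inequality.

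## III. Lossless Reduction of Infinite Constraints

Whether a lossless reduction exists depends on how $y(\cdot,x)$ touches zero.

**Assumption 1 (Finite-order contact of corank at most one).** The set $\mathcal T$ is a compact interval ($p=1$) or a compact smooth $p$-dimensional manifold without boundary. There is an integer $r$ such that, for each $x\in\mathcal S\cap\mathcal X$ and $\tau_0\in\mathrm{Act}(x)$:

- (i) $y(\tau,x)\ge c\,\mathrm{dist}(\tau,\tau_0)^r$ for some $c>0$ and all $\tau\in\mathcal T$ near $\tau_0$;
- (ii) the Hessian of $y(\cdot,x)$ at $\tau_0$ has rank at least $p-1$.

The constant and the neighborhood in (i) may depend on $(\tau_0,x)$. Condition (ii) is vacuous when $p=1$. Active indices may appear, split, and merge as the state moves.

**Theorem 1 (Lossless reduction).** *Under Assumption 1, a lossless reduction exists for all $0<\omega_1<\omega_2$. Its blocks have order at most $p(\lfloor r/2\rfloor+1)$.*

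*Proof.* Put $F=s+\omega_1y$ and $\delta=\omega_2-\omega_1$. We first prove a local claim. Each $(\tau_0,x_0)\in\mathcal T\times(\mathcal S\cap\mathcal X)$ has a neighborhood $I\times W$ and a semidefinite constraint $\mathsf C$ on $u$, smooth in $x\in W$, such that for $x\in W\cap\mathcal S$ and $u\in\mathcal U$,
$$F\ge0\text{ on }\mathcal T\ \Longrightarrow\ \mathsf C\ \Longrightarrow\ F+\delta y\ge0\text{ on }I. \tag{6}$$
If $y(\tau_0,x_0)>0$, let $\mathsf C$ be $F(\tau_0,x,u)\ge0$. Uniform continuity gives (6) for small $I$ and $W$. Assume from now on that $y(\tau_0,x_0)=0$.

**A polynomial model.** For $p\ge2$, the point $\tau_0$ is an interior minimum, and its Hessian is positive definite on a subspace of dimension $p-1$. Apply (F2) along that subspace, with the remaining coordinate and $x$ as parameters. This gives $x$-dependent coordinates $(t,\zeta)\in\mathbb R\times\mathbb R^{p-1}$, centered at $\tau_0$ when $x=x_0$, in which
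$$y=\|\zeta\|^2+\psi(t,x).$$
For $p=1$ there is no $\zeta$, and at an endpoint of $\mathcal T$ the variable $t$ is restricted to one side of zero throughout.

By (i), $\psi(\cdot,x_0)$ vanishes to order at most $r$. Write $\psi=EP$ as in (F1), on a neighborhood where $E\ge1/2$. For $x\in\mathcal S$ we have $P\ge0$ and
$$\hat y:=P+\|\zeta\|^2\le2y .$$
Suppressing $(x,u)$, expand $F$ in $\zeta$ and divide the first two coefficients by $P$:
$$F=(q_0P+R_0)(t)+(q_1P+R_1)(t)\cdot\zeta+\zeta^\top F_2(t,\zeta)\zeta .$$
We do this separately for the $m+1$ coefficients of $u\mapsto F$, so every term is affine in $u$. Replacing $q_0(t)$ by $q_0(0)$, $q_1$ by zero, and $F_2$ by $F_2(0,0)$ changes $F$ by at most $C\rho\,\hat y$ on the cylinder $|t|\le\rho$, $\|\zeta\|\le\rho$. The constant is uniform for $u\in\mathcal U$ and $x\in\mathcal S$ near $x_0$.

Set $\eta=\delta/6$, choose $\rho$ with $C\rho\le\eta$, and add $\eta\hat y$ to the modified function. We obtain
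$$G=G_0(t)+R_1(t)\cdot\zeta+\zeta^\top\Phi\zeta,\qquad F\le G\le F+2\eta\hat y \tag{7}$$
on the cylinder. Here $G_0$ and $R_1$ are polynomials of degree at most $r$, and $\Phi$ does not depend on $(t,\zeta)$. Let $\mathsf C$ be the condition
$$\begin{bmatrix}G_0(t)&\tfrac12R_1(t)^\top\\ \tfrac12R_1(t)&\Phi+\rho^{-2}G_0(t)\,\mathrm{Id}\end{bmatrix}\succeq0\qquad\text{for }|t|\le\rho .$$
By (F3), this is a semidefinite constraint with blocks of the stated order. It is equivalent to
$$G(t,\zeta)+\rho^{-2}G_0(t)\|\zeta\|^2\ge0\qquad\text{for }|t|\le\rho\text{ and all }\zeta\in\mathbb R^{p-1}. \tag{8}$$

**First implication.** If $F\ge0$, then $G\ge0$ on the cylinder, and in particular $G_0\ge0$. This gives (8) for $\|\zeta\|\le\rho$. Otherwise put $\kappa=\|\zeta\|/\rho>1$. The inequalities $G(t,\pm\zeta/\kappa)\ge0$ give
$$\kappa^2G_0-\kappa|R_1\cdot\zeta|+\zeta^\top\Phi\zeta\ge0 .$$
This implies (8), since $\kappa>1$ and $G_0\ge0$.

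**Second implication.** Choose $\rho'\le\rho$ so that $|R_1\cdot\zeta+\zeta^\top\Phi\zeta|\le\eta\rho^2$ whenever $\|\zeta\|\le\rho'$, uniformly in the other variables. Assume (8), and let $|t|\le\rho$ and $\|\zeta\|\le\rho'$. If $G_0(t)\ge\eta\rho^2$, then $G\ge0$. Otherwise (8) gives $G\ge-\eta\|\zeta\|^2$. In both cases (7) yields $F\ge-3\eta\hat y\ge-\delta y$. For $x$ near $x_0$, this thinner cylinder contains a fixed neighborhood $I$ of $\tau_0$, which proves (6).

**Gluing.** For each neighborhood choose a smooth $\chi\ge0$, compactly supported in $W$, with $\chi(x_0)>0$. Finitely many of the sets $I\times\{\chi>0\}$ cover $\mathcal T\times(\mathcal S\cap\mathcal X)$. Multiply the affine map defining each corresponding $\mathsf C$ by $\chi(x)$, and impose all the resulting constraints. Each is smooth in $x$, equivalent to $\mathsf C$ where $\chi>0$, and vacuous elsewhere. The two implications in (6) give the two inclusions in (5). ∎

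Theorem 1 does not count the blocks. For analytic data on an interval, a single polynomial inequality suffices, and its coefficients are contour integrals.

**Theorem 2 (Explicit reduction on an interval).** *Let $\mathcal T$ be a compact interval, and let $y,a_0,\dots,a_m$ be real analytic near $\mathcal T\times\mathcal X$. Suppose that $y(\cdot,x)\not\equiv0$ on $\mathcal T$ for each $x\in\mathcal X$. Then there is $C>0$ with the following property. For each $\eta\in(0,1]$ there are polynomials $P,R_0,\dots,R_m$ in $\tau$, of degree at most $C\log(2/\eta)$ and with coefficients smooth in $x$, such that on $\mathcal T\times\mathcal X$*
$$P=wy,\qquad R_j=w\,(a_j+e_jy), \tag{9}$$
*where $w$ and $e_j$ are smooth, $w>0$, and $|e_j|\le\eta$.*

*Proof.* Rescale $\mathcal T$ to $[-1,1]$. For $\varrho>1$, let $\Gamma_\varrho$ be the ellipse $\{(z+z^{-1})/2\mid |z|=\varrho\}$. For some $\varrho_2>1$ and all $x$ near $\mathcal X$, the data extend holomorphically in $\tau$ to a neighborhood of the closed region bounded by $\Gamma_{\varrho_2}$. Fix $\varrho_1\in(1,\varrho_2)$.

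Given $x_0\in\mathcal X$, the function $y(\cdot,x_0)$ has finitely many zeros in that region. Choose $\varrho\in[\varrho_1,\varrho_2]$ and a ball $W$ about $x_0$ so that $|y|$ is bounded away from zero on $\Gamma\times W$, where $\Gamma=\Gamma_\varrho$. Let $P_W(\cdot,x)$ be the monic polynomial whose roots are the zeros of $y(\cdot,x)$ inside $\Gamma$, with multiplicity. Their power sums are
$$\frac1{2\pi i}\oint_\Gamma z^k\,\frac{\partial_zy(z,x)}{y(z,x)}\,dz,\qquad k=0,1,\dots$$
Hence $P_W$ has constant degree $d_W$ and real analytic coefficients.

The quotient $w_W=P_W/y$ is holomorphic and has no zeros inside $\Gamma$. It is jointly analytic in $(\tau,x)$ by Cauchy's formula, and it is real on the connected set $\mathcal T\times W$. After changing the sign of $P_W$ if necessary, $w_W>0$ there.

Let $\Theta_N$ be the Chebyshev polynomial of degree $N\ge1$. Following Hermite's interpolation formula [16, Ch. 11], define
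$$R_{j,W}(\tau)=\frac1{2\pi i}\oint_\Gamma\frac{a_j(z)}{y(z)\Theta_N(z)}\cdot\frac{P_W(z)\Theta_N(z)-P_W(\tau)\Theta_N(\tau)}{z-\tau}\,dz .$$
This is a real polynomial of degree less than $d_W+N$, analytic in $x$. For $\tau\in\mathcal T$, split the integral and apply Cauchy's formula to the first part. We get $R_{j,W}=w_Wa_j+P_We_{j,W}$, where
$$e_{j,W}(\tau)=-\frac{\Theta_N(\tau)}{2\pi i}\oint_\Gamma\frac{a_j(z)\,dz}{y(z)\Theta_N(z)(z-\tau)} .$$
We have $|\Theta_N|\le1$ on $\mathcal T$ and $|\Theta_N|\ge(\varrho^N-\varrho^{-N})/2$ on $\Gamma$. Thus $|e_{j,W}|\le C_W\varrho_1^{-N}$.

Cover $\mathcal X$ by finitely many such balls, and take a subordinate smooth partition of unity $\chi_W$. Set
$$P=\sum\chi_WP_W,\qquad R_j=\sum\chi_WR_{j,W},\qquad w=\sum\chi_Ww_W .$$
Then (9) holds with $e_j=w^{-1}\sum\chi_Ww_We_{j,W}$, a convex combination of the $e_{j,W}$. The cover does not depend on $N$, so $N=O(\log(2/\eta))$ suffices. ∎

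Apply the theorem to $s=a_0+\sum_{j\ge1}a_ju_j$. Then
$$R_0+\sum_{j\ge1}u_jR_j+\omega P=w\big(s+(\omega+e)y\big),\qquad |e|\le\eta(1+\|u\|_1). \tag{10}$$
Nonnegativity of the polynomial on the left is therefore exactly a CBF condition whose decay rate varies slightly with the index. By (F3), it is a semidefinite constraint. Taking $\omega=(\omega_1+\omega_2)/2$ gives a lossless reduction with two matrix blocks whose order grows only logarithmically as $\omega_2-\omega_1\to0$. When the rate is a decision variable, the admissible inputs do not change at all.

**Corollary 1 (Finite optimal-decay filter).** *Let $\mathcal T$ be a compact interval, let $f,g,h,\alpha$ be analytic, and let $\mathcal S$ be compact with $\mathrm{Act}(x)\ne\mathcal T$ for all $x\in\mathcal S$. In the optimal-decay filter, replace the constraints by $u\in\mathcal U$, $\omega\ge\eta(1+\|u\|_1)$, and nonnegativity of (10) on $\mathcal T$.*

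1. *At every $x\in\mathcal S$, the two programs admit the same inputs $u$.*
2. *Suppose that each $x\in\mathcal S$ has an input $u\in\mathcal U$ with $s(\cdot,x,u)>0$ on $\mathrm{Act}(x)$. Then the finite filter is continuous near $\mathcal S$, renders $\mathcal S$ forward invariant, and differs from the semi-infinite filter by $O(\sqrt\eta)$ uniformly on $\mathcal S$.*

*Proof.* Theorem 2 applies on a small compact neighborhood $\mathcal X$ of $\mathcal S$. On $\mathcal S$ we have $y\ge0$. By (10), adding $\eta(1+\|u\|_1)$ to $\omega$ takes a feasible point of either program to a feasible point of the other. This proves the first claim and shows that the feasible sets are at Hausdorff distance $O(\eta)$.

Under the second hypothesis, we may take $u$ in the interior of $\mathcal U$. For large $\omega$, all inequalities of both programs are then strict at $x$, and hence near $x$. Both minimizers are continuous by [1, Prop. 4], which gives continuity for strictly feasible semi-infinite programs with continuous data. The semi-infinite minimizer is thus bounded on $\mathcal S$, and (F4) gives the estimate.

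At a nearby state outside $\mathcal S$, each minimizer of $h(\cdot,x)$ has $y<0$. Since $\omega+e\ge0$, nonnegativity of (10) gives $s\ge0$ at those minimizers. This is the invariance condition for continuous closed loops in [1, Thm. 2], whose well-posedness assumption follows from the strict inequality above. ∎

## IV. Limits of Lossless Reduction

We now show that the semidefinite blocks and the corank condition in Theorem 1 cannot simply be removed. Each obstruction occurs at one state, so it applies however the reduction depends on the state. In this section $\dot x=u$, $\mathcal U=[-1,1]^n$, $\alpha$ is the identity, and $\mathcal X$ is the closed unit ball.

Let $\mathcal P_{p,2k}$ be the cone of polynomials of degree at most $2k$ that are nonnegative on $\mathbb R^p$. We use two published results. Every semidefinite representation of $\mathcal P_{1,2k}$, with auxiliary variables allowed, has a block of order at least $k+1$ [17]. The cone $\mathcal P_{2,6}$ has no such representation [18].

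**Theorem 3 (Obstructions).** *Let $0<\omega_1<\omega_2$ be arbitrary.*

*(a) Let $h=1-x_1\cos\tau-x_2\sin\tau$ with $\mathcal T=[-\pi,\pi]$, so that $\mathcal S$ is the unit disc. No polyhedron satisfies (5) at $x=(1,0)$.*

*Next let $\mathcal T=[-1,1]^p$ and $k\ge1$. Let $h$ be any smooth function sufficiently close in $C^{2k+2}(\mathcal T\times\mathcal X)$ to*
$$h_0(\tau,x)=\|\tau\|^{2k+2}+\sum_{|\beta|\le2k+1}x_\beta\tau^\beta .$$
*There is a state $\bar x\in\mathcal S\cap\mathcal X$ with one active index, a zero of order $2k+2$, at which the following hold.*

*(b) If $p=1$, every set (3) satisfying (5) has a block of order at least $k+1$.*

*(c) If $p=2$ and $k=3$, no set (3) satisfies (5).*

*Proof.* **Part (a).** By (4), near $u=0$ the two sets in (5) are discs tangent to the line $u_1=0$ at the origin. A polyhedron between them has the half-plane $u_1\le0$ as its tangent cone there. A polyhedron coincides locally with its tangent cone, so it contains $(0,t)$ for small $t\ne0$. That point is outside the larger disc.

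For (b) and (c), suppose $\mathcal Q$ has the form (3) and satisfies (5) at the state $\bar x$ constructed below. We show that $\mathcal P_{p,2k}$ has a representation using the blocks of $K$ and additional blocks of order one. The results of [17], [18] then finish the proof.

**The state.** The map from $x$ to the Taylor coefficients of $h(\cdot,x)$ at zero, up to degree $2k+1$, is $C^1$-close to the identity. It therefore has a zero $\bar x$ near the origin, with invertible derivative $J$. Taylor's theorem gives, on $\mathcal T$,
$$\tfrac12\|\tau\|^{2k+2}\le h(\tau,\bar x)\le2\|\tau\|^{2k+2},\qquad |s(\tau,\bar x,u)-(Ju)(\tau)|\le C\|u\|\,\|\tau\|^{2k+2},$$
where $Ju$ is viewed as a polynomial.

**Rescaling.** Let $\mathcal P_0$ consist of the elements of $\mathcal P_{p,2k}$ with coefficient norm at most $\delta$. For $\pi\in\mathcal P_0$ and $0<\varepsilon\le1$, put
$$u_{\pi,\varepsilon}=J^{-1}\big(\varepsilon^{2k}\pi(\cdot/\varepsilon)\big).$$
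Its norm is $O(\delta)$, and $Ju_{\pi,\varepsilon}$ is nonnegative. For a fixed small $\delta$, the estimates above give $u_{\pi,\varepsilon}\in\mathcal V_{\omega_1}(\bar x)\subseteq\mathcal Q$.

Since $\mathcal Q\subseteq\mathcal V_{\omega_2}(\bar x)$, there is also a constant $C'$ such that
$$\ell_{\xi,\varepsilon}(u)=\varepsilon^{-2k}(Ju)(\varepsilon\xi)+C'\varepsilon^2\|\xi\|^{2k+2}$$
is nonnegative on $\mathcal Q$ whenever $\varepsilon\xi\in\mathcal T$. Moreover,
$$\ell_{\xi,\varepsilon}(u_{\pi,\varepsilon})=\pi(\xi)+C'\varepsilon^2\|\xi\|^{2k+2}. \tag{11}$$

**Factorization.** We follow the factorization argument of [19]. Include in $L$ the inequalities of $\mathcal U$ and a constant block equal to one. The smallest face of $K$ containing all feasible values of $L$ is a product of positive semidefinite cones, and it contains a feasible value in its relative interior. By conic duality on this face, every affine function nonnegative on $\mathcal Q$ equals $\langle L(u,z),B\rangle$ at all feasible $(u,z)$, for some $B\in K$.

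Choose dense sequences $\pi_i$ in $\mathcal P_0$ and $\xi_j$ in $\mathbb R^p$. Choose $\varepsilon_l\to0$ with $\varepsilon_l\xi_j\in\mathcal T$ for $j\le l$. By (11), there are $A_i^l,B_j^l\in K$ with
$$\langle A_i^l,B_j^l\rangle=\pi_i(\xi_j)+C'\varepsilon_l^2\|\xi_j\|^{2k+2},\qquad i,j\le l .$$

**Passing to the limit.** We normalize each block separately, in the spirit of [20]. Restrict both families to the sum of the ranges of the $A_i^l$. Choose an element of maximal determinant in the convex hull of the $A_i^l$. Change basis so that it becomes the identity, applying the dual change to the $B_j^l$.

First-order optimality bounds $\operatorname{tr}A_i^l$ by the order of the block. Since the identity is a convex combination of the $A_i^l$, we also have $\operatorname{tr}B_j^l\le\max_i\langle A_i^l,B_j^l\rangle$. For each $j$, this is bounded in $l$. Pad the blocks with zeros to restore their orders.

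A diagonal subsequence now gives a bounded sequence $A_i\in K$ and elements $B_j\in K$ with $\langle A_i,B_j\rangle=\pi_i(\xi_j)$. We claim that, among polynomials of degree at most $2k$,
$$\mathcal P_{p,2k}=\{\pi\mid\exists A\in K:\ \langle A,B_j\rangle=\pi(\xi_j)\ \ \forall j\}.$$
A polynomial on the right is nonnegative on a dense set, hence everywhere. Conversely, each $\pi\in\mathcal P_0$ is a limit of some $\pi_i$, and a limit point of the corresponding $A_i$ serves as $A$. Scaling covers the whole cone. The equations are linear in the finite-dimensional variable $(\pi,A)$, so finitely many suffice. This is the required representation. ∎

**Remark 1.** Part (a) excludes every quadratic program, including those with auxiliary variables or state-dependent samples, because projections of polyhedra are polyhedra. On an interval with even contact order $r$, Theorems 1 and 3 place the worst-case block order between $r/2$ and $r/2+1$. In particular, second-order cones suffice for $r\le3$ and can fail for $r=6$. Part (c) holds for an open set of functions $h$, so it cannot be removed by perturbation.

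## V. Application to Backup CBFs

Let $\mathcal S_{\rm c}=\{h_{\rm c}\ge0\}$ be a constraint set, $\mathcal S_{\rm b}=\{h_{\rm b}\ge0\}$ a backup set, and $k_{\rm b}$ a backup controller. Denote the flow of $F_{\rm b}=f+gk_{\rm b}$ by $\varphi_\tau$. As in [1], take $\mathcal T=[0,T]\cup\{T+1\}$ and
$$h(\tau,x)=h_{\rm c}(\varphi_\tau(x))\ \text{ for }\tau\le T,\qquad h(T+1,x)=h_{\rm b}(\varphi_T(x)).$$
The resulting set is the implicit safe set $\mathcal S_I$.

Strict feasibility is restrictive here. Suppose $\frac{\partial h_{\rm c}}{\partial x}g\equiv0$, so that the constraint at $\tau=0$ does not involve $u$. Suppose also that a backup trajectory in $\mathcal S_I$ passes from $h_{\rm c}>0$ to $h_{\rm c}=0$. At contact $\dot h_{\rm c}=0$, so no input and no decay rate make that constraint strict. By Grönwall's inequality, $\dot h_{\rm c}\ge-\alpha(h_{\rm c})$ must also fail before contact, for every locally Lipschitz $\alpha$. We therefore assume only the following.

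**Assumption 2 (Analytic backup data).** The maps $f,g,k_{\rm b},h_{\rm c},h_{\rm b}$ are real analytic on $\mathbb R^n$, and $k_{\rm b}$ takes values in $\mathcal U$. The set $\mathcal S_{\rm b}\subseteq\mathcal S_{\rm c}$ is forward invariant for $F_{\rm b}$, and $\mathcal S_I$ is compact. No $x\in\mathcal S_I$ has $h(\cdot,x)\equiv0$ on $[0,T]$.

The last condition is automatic when $h_{\rm c}>0$ on $\mathcal S_{\rm b}$. The double integrator example of [1], with its $\tanh$ backup controller and a small backup set, satisfies Assumption 2. Note that $\mathcal S_I$ is forward invariant for $F_{\rm b}$, since a backup trajectory from $\mathcal S_I$ lies in $\mathcal S_{\rm c}$ until time $T$ and in $\mathcal S_{\rm b}$ afterwards.

Write $u=k_{\rm b}(x)+v$, introduce $\lambda\in[0,1]$, and put $\nu=(v,\lambda)$. We split the velocity as
$$f+gu=(1-\lambda)F_{\rm b}+M\nu,\qquad M\nu:=gv+\lambda F_{\rm b}.$$
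The first part is already safe, so we constrain only $b\nu$, where $b=\frac{\partial h}{\partial x}M$. For $\lambda=1$ we have $b\nu=s$, the derivative used in [1]. For $\lambda=0$ and $\tau\le T$ we get the derivative at a fixed absolute time used by Chen et al. [4].

Let $\mathcal X$ be a compact neighborhood of $\mathcal S_I$ on which the flow exists over $[0,T]$ and $h(\cdot,x)\not\equiv0$ there. Apply Theorem 2 on $[0,T]$ to $y=h^2$ and the components of $b$, with $\eta=1$. This gives polynomials
$$P=wh^2,\qquad R=w(b+eh^2),$$
where $R$ and $e$ are row vectors. At $\tau=T+1$, use the same formulas with $w=1$ and $e=0$. For parameters $\gamma,c>0$, define
$$\mathcal Q(x)=\big\{\nu\in(\mathcal U-k_{\rm b}(x))\times[0,1]\ \big|\ R(\tau,x)\nu+\gamma P(\tau,x)\ge c\|\nu\|^2\ \ \forall\tau\in\mathcal T\big\}. \tag{12}$$
After introducing a scalar upper bound for $\|\nu\|^2$, (F3) makes (12) a finite semidefinite constraint. Its size does not depend on $\gamma$ or $c$.

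The quadratic term is borrowed from moving-balls methods [21]. Lipschitz reformulations of finite programs around a known feasible controller appear in [22], and optimal interpolation with the backup controller appears in [7].

**Theorem 4 (Finite backup filters without strict feasibility).** *Under Assumption 2, claims 1–3 below hold for all $\gamma,c>0$.*

1. *$\mathcal Q(x)$ contains zero for every $x\in\mathcal X$, and $\mathcal Q$ is Lipschitz on $\mathcal X$ in the Hausdorff distance.*
2. *Every trajectory of (1) that starts in $\mathcal S_I$ and uses $u=k_{\rm b}(x)+v$, with $(v,\lambda)\in\mathcal Q(x)$ almost everywhere, remains in $\mathcal S_I$.*
3. *Let $k_{\rm d}:\mathcal X\to\mathcal U$ be Lipschitz and $\nu_{\rm d}=(k_{\rm d}-k_{\rm b},1)$. The projection of $\nu_{\rm d}(x)$ onto $\mathcal Q(x)$ is Hölder continuous with exponent $1/2$. The interpolating filter*
$$k=k_{\rm b}+\theta\,(k_{\rm d}-k_{\rm b}),\qquad\theta(x)=\max\{t\in[0,1]\mid t\nu_{\rm d}(x)\in\mathcal Q(x)\},$$
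*is Lipschitz. Both closed loops have solutions for all $t\ge0$ from every state in $\mathcal S_I$, and these are unique for the interpolating filter.*
4. *Let $\mathcal Z\subseteq\mathcal S_I\times\mathcal U$ be compact, with $s(\cdot,x,u)>0$ on $\mathrm{Act}(x)$ for all $(x,u)\in\mathcal Z$. For all large $\gamma$ and small $c$, we have $(u-k_{\rm b}(x),1)\in\mathcal Q(x)$ on $\mathcal Z$. Both filters then return $k_{\rm d}(x)$ whenever $(x,k_{\rm d}(x))\in\mathcal Z$.*

*Proof.* **Claim 1.** Zero is feasible because $P\ge0$ and $k_{\rm b}(x)\in\mathcal U$. Every inequality in (12) has the form
$$\beta_i(x)\nu+\sigma_i(x)^2-c_i\|\nu\|^2\ge0,\qquad\sigma_i\ge0. \tag{13}$$
For the barrier inequalities, $c_i=c$ and $\sigma_i=\sqrt w\,|h|$. For the facets of the polytope, $c_i=0$, $\beta_i$ is constant, and $\sigma_i^2$ is smooth and nonnegative on $\mathbb R^n$. The square root of a nonnegative $C^2$ function on an open set is locally Lipschitz [23]. Thus all $\beta_i$ and $\sigma_i$ have a common Lipschitz constant $L_0$ on $\mathcal X$.

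Let $\nu\in\mathcal Q(x)$ and $x'\in\mathcal X$, with $d=\|x-x'\|>0$. Let $\Lambda\ge1$ be a constant to be chosen. If $\|\nu\|<2\Lambda d$, then $0\in\mathcal Q(x')$ is within $2\Lambda d$ of $\nu$. Otherwise put $t=1-\Lambda d/\|\nu\|\in[1/2,1)$. Since $\sigma_i(x)\le\sigma_i(x')+L_0d$, completing the square gives
$$\sigma_i(x')^2-t\sigma_i(x)^2\ge-\frac{L_0^2d^2}{1-t}\ge-L_0^2d\|\nu\| .$$
Using (13) at $(x,\nu)$, its left side at $(x',t\nu)$ is at least
$$t(1-t)c_i\|\nu\|^2-(L_0+L_0^2)d\|\nu\|\ \ge\ \big(\tfrac12c_i\Lambda-L_0-L_0^2\big)d\|\nu\| . \tag{14}$$

Hoffman's bound [24] states that the distance to a nonempty polyhedron is at most a constant times the largest constraint violation, where the constant depends only on the facet normals. By (14), there is therefore a point $\nu'\in(\mathcal U-k_{\rm b}(x'))\times[0,1]$ with $\|\nu'-t\nu\|\le C_1d\|\nu\|$, where $C_1$ does not depend on $\Lambda$.

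On the bounded range of $\nu$, the barrier inequalities have a common Lipschitz constant $C_2$ in $\nu$. Choose $\Lambda$ with $c\Lambda/2\ge L_0+L_0^2+C_1C_2$. Then (14) gives $\nu'\in\mathcal Q(x')$, and $\|\nu'-\nu\|\le(\Lambda+C_1\|\nu\|)d$. Exchanging $x$ and $x'$ proves the claim.

**Claim 2.** Let $\bar x\in\mathcal S_I$ and $\bar\nu=(\bar v,\bar\lambda)\in\mathcal Q(\bar x)$. Dividing (12) by $w$ gives $b\bar\nu\ge c'\|\bar\nu\|^2-Ch^2$ at $\bar x$, with constants $c',C>0$ independent of $\tau$. By Taylor's theorem,
$$h(\tau,\bar x+tM\bar\nu)\ge h(1-Cth)+(c't-C't^2)\|\bar\nu\|^2\ge0$$
for all $\tau$ and all small $t\ge0$, where $h$ on the right is evaluated at $(\tau,\bar x)$. The backup flow preserves $\mathcal S_I$, so the curve
$$t\mapsto\varphi_{(1-\bar\lambda)t}\big(\bar x+tM(\bar x)\bar\nu\big)$$
lies in $\mathcal S_I$ for small $t\ge0$. Its initial velocity is $\bar F=f(\bar x)+g(\bar x)(k_{\rm b}(\bar x)+\bar v)$.

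Now take a trajectory as in the claim. At a given time, let $\bar x$ be a point of $\mathcal S_I$ nearest to $x$, and put $d=\|x-\bar x\|$. By Claim 1, we can choose $\bar\nu\in\mathcal Q(\bar x)$ within $O(d)$ of the current $\nu$, so $\|\dot x-\bar F\|\le Cd$. The curve above and the minimality of $\bar x$ give $\langle x-\bar x,\bar F\rangle\le0$. Hence, almost everywhere,
$$\frac{\mathrm d}{\mathrm dt}\,d^2\le2\langle x-\bar x,\dot x\rangle\le2Cd^2 .$$
Since $d=0$ initially, Grönwall's inequality gives $d\equiv0$.

**Claim 3.** The sets $\mathcal Q(x)$ are convex, compact, and uniformly bounded. The Hölder estimate follows from Claim 1, (F4), and nonexpansiveness of projections.

The segment from zero to $\nu_{\rm d}(x)$ lies in the polytope in (12). Solving the quadratic inequalities along this segment gives
$$\theta=\min\left\{1,\ \min_{\tau\in\mathcal T}\frac{R\nu_{\rm d}+\sqrt{(R\nu_{\rm d})^2+4c\gamma wh^2\|\nu_{\rm d}\|^2}}{2c\|\nu_{\rm d}\|^2}\right\}.$$
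The square root is the Euclidean norm of a pair of functions that are Lipschitz in $x$, uniformly in $\tau$. Also $\|\nu_{\rm d}\|\ge1$. Hence $\theta$, and therefore $k$, is Lipschitz.

Both closed loops are continuous near $\mathcal S_I$, so local solutions exist. By Claim 2 they remain in the compact set $\mathcal S_I$, and thus extend to all $t\ge0$. Lipschitz continuity gives uniqueness for the interpolating filter.

**Claim 4.** For $\nu=(u-k_{\rm b}(x),1)$,
$$R\nu+\gamma P=w\big(s+(\gamma+e\nu)h^2\big).$$
The subsets of $\mathcal T\times\mathcal Z$ on which this is positive are relatively open and increase with $\gamma$. They cover $\mathcal T\times\mathcal Z$, because $s>0$ wherever $h=0$. By compactness, the expression has a positive lower bound that is valid for all large $\gamma$. Since $\nu$ is bounded, (12) holds for small $c$. ∎

Claim 4 applies in particular to all inputs over any compact set of states with $\min_\tau h>0$. The parameters thus set how permissive the filters are, while feasibility, regularity, and safety hold for every choice.

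## VI. Conclusion

Dividing by the barrier converts the error of a finite reduction into a change of decay rate. For smooth data with finite-order contact of corank at most one, this gives a lossless semidefinite reduction on compact state sets. Linear constraints can fail even for a disc, and all semidefinite constraints can fail at corank two. For backup CBFs satisfying Assumption 2, the construction gives finite filters that are regular and safe on the entire implicit safe set. These results assume that flows and coefficients are evaluated exactly. We have not analyzed integration error or numerical conditioning.
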